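\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{assum}{Assumption}

\newcommand{\poa}{\mathrm{PoA}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf On the sensitivity of traffic efficiency to the size of a coordinated fleet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider a two-terminal network shared by selfish drivers and by one fleet that minimizes its own total travel time. Toso, Parise, Frasca and Kibangou proved that, under strong monotonicity, the equilibrium loads and the Price of Anarchy (PoA) are Lipschitz functions of the fleet share, with a constant that depends on the instance. We determine how far this can be made uniform, for convex delays with $d'>0$ and $xd''(x)\le 3d'(x)$. The largest possible change of the PoA between two shares $\alpha<\beta$ is, up to absolute constant factors, $\min\{(\beta-\alpha)/\sqrt{1-\alpha},\,1-\alpha\}$. Hence the PoA is H\"older continuous with exponent $2/3$ uniformly over networks, and no larger exponent is possible. On networks with at most $L$ links, the worst Lipschitz constants of the loads and of the PoA are both $2^{\Theta(L)}$. All lower bounds use acyclic networks with affine delays.
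\end{abstract}

\section{Introduction}

A growing part of road traffic is routed by operators that control many vehicles at once. Such a \textit{coordinated fleet} accounts for the congestion that its vehicles cause to each other, while the other drivers take shortest paths. The share of the demand held by the fleet is known only approximately, and it moves as customers join or leave. A prediction of traffic efficiency is therefore useful only if it is stable under small changes of this share.

Toso, Parise, Frasca and Kibangou \cite{toso} proved such a stability property. On a two-terminal network whose equilibrium operator is strongly monotone, the equilibrium loads and the Price of Anarchy (PoA) are Lipschitz continuous in the fleet share \cite[Proposition~2]{toso}. Their constant may depend on both the graph and the delays. This work asks how large it can be, and what remains of the continuity when the bound must hold for all networks at once.

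\subsubsection*{Contribution}
We prove upper bounds for convex delays with $d'>0$ and $xd''(x)\le3d'(x)$. We match them with acyclic two-terminal networks that have affine delays.

First, the largest change of the PoA between the shares $\alpha<\beta$ is
\begin{equation}\label{psi}
\psi(\alpha,\beta):=\min\Bigl\{\frac{\beta-\alpha}{\sqrt{1-\alpha}},\ 1-\alpha\Bigr\}
\end{equation}
up to absolute constant factors, for every pair of shares (Theorems~\ref{t1} and~\ref{t2}). Thus a network-independent Lipschitz constant exists on each interval $[0,1-\eps]$, and the best one has order $\eps^{-1/2}$. On $[0,1]$ there is none, and the best uniform H\"older exponent is $2/3$. This exponent is also attained by \textit{increases} of the PoA: recruiting a small fraction $\delta$ of the drivers into the fleet can raise the PoA by an amount of order $\delta^{2/3}$.

Second, on a fixed graph with $L$ links, the Lipschitz constants of the loads and of the PoA are at most $2^{O(L)}$ for all delays in our class, and exponential growth does occur (Theorem~\ref{t3}). For the loads, it occurs at any prescribed share in $(0,1)$. For the PoA, it can occur only near full coordination, by the first result. We have not optimized any numerical constant.

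\subsubsection*{Related work}
Equilibria with both individual and coordinated users go back to \cite{harker}. Earlier work on fleet size mostly concerns the \textit{sign} of its effect. On parallel networks with convex delays, the total delay does not increase with the fleet share \cite{wan,toso}. On series-parallel networks, coalitions do not make it worse than at the Wardrop equilibrium \cite{bfh}. Coordination can be harmful with several origin-destination pairs \cite{batti}, and so can the merging of atomic players \cite{huang}. Our subject is the \textit{rate} of the effect. For affine delays, equilibria of atomic splittable games are traced as piecewise affine functions of the demands in \cite{kw}.

Rates are better understood when all users are selfish. With one origin-destination pair, an increase $\delta$ of the demand changes each link load by at most $\delta$, while no such bound holds with several pairs \cite{efo}. For polynomial delays of degree $p$ with non-negative coefficients, scaling the demand by $1+\delta$ changes the PoA by a factor of at most $(1+\delta)^p$ on every network \cite{efo,tk}. Our lower bounds show that neither guarantee has an analogue for the fleet share, even with one origin-destination pair. The regularity of the PoA in the demands is further studied in \cite{cds,wsw}. Pointwise H\"older bounds under joint changes of demands and delays are given in \cite{wm}, with instance-dependent constants. We know of no earlier network-independent modulus of continuity in the fleet share, and of no earlier lower bound on the constant in \cite{toso}.

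Our construction borrows two ideas. A path that crosses in series links which other paths use in parallel is the mechanism of the generalized Braess graphs \cite{rough}. Alternating two commodities to obtain exponential growth is the mechanism of the Fibonacci networks of \cite{lrtw}, which use two origin-destination pairs and sharply rising delays. Here the two classes have the same paths and the delays are affine. In the upper bounds, the device of weighting the players differently is due to \cite{rosen}.

\subsubsection*{Paper organization}
Section~\ref{s2} recalls the game. Section~\ref{s3} bounds the sensitivity of the loads. Section~\ref{s4} proves the upper bounds for the PoA, builds the amplifying network and derives the lower bounds. Section~\ref{s5} gives two instances of the construction, and Section~\ref{s6} lists open questions.

\section{The routing game with a coordinated fleet}\label{s2}

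We use the model of \cite{toso}. A \textit{network} is a directed graph with a set $\mathcal{L}$ of $L$ links, an origin $o$, a destination $t\ne o$ reachable from $o$, and a delay function $d_l$ on each link. We normalize the total demand to $1$. A demand $D$ is reduced to this case by replacing $d_l(x)$ with $d_l(Dx)$.

\begin{assum}\label{a1}
Each $d_l$ is a non-negative $C^2$ function on $[0,+\infty)$ such that
\begin{equation*}
d_l'(x)>0,\qquad 0\le x\,d_l''(x)\le 3\,d_l'(x),\qquad\forall x\ge0.
\end{equation*}
\end{assum}

\begin{rem}
Assumption~\ref{a1} covers the polynomials of degree at most four with non-negative coefficients and a positive linear term. It also covers all convex delays that satisfy the sufficient condition for strong monotonicity in \cite[Proposition~1]{toso}. It excludes the non-convex delays allowed there. Our lower bounds use affine delays with positive slopes, which satisfy both sets of conditions.
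\end{rem}

Assumption~\ref{a1} gives $(xd_l')'\le4d_l'$. By integration,
\begin{equation}\label{growth}
x\,d_l'(x)\le4\,d_l(x),\qquad d_l(10x)\le10^4\,d_l(x).
\end{equation}

Let $\mathcal{F}\subseteq[0,1]^L$ be the convex hull of the incidence vectors of the simple $o$--$t$ paths. At \textit{fleet share} $\alpha\in[0,1]$, a feasible load is a pair $f=(s,c)$. Here $s\in(1-\alpha)\mathcal{F}$ is the load of the selfish users and $c\in\alpha\mathcal{F}$ is the load of the fleet. The aggregate load is $F=s+c$. Given $f$, we write $d_l$ and $d_l'$ for the values at $F_l$, and we define the \textit{marginal delays} $m_l:=d_l+c_ld_l'$. The lengths of a shortest path for $d$ and for $m$ are
\begin{equation*}
\theta:=\min_{x\in\mathcal{F}}d\cdot x,\qquad\mu:=\min_{x\in\mathcal{F}}m\cdot x.
\end{equation*}

\begin{defi}[Equilibria]\label{d1}
A feasible load is an \textit{equilibrium} if the selfish users take only paths of least delay and the fleet takes only paths of least marginal delay, that is,
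\begin{equation}\label{eq}
d\cdot s=(1-\alpha)\theta,\qquad m\cdot c=\alpha\mu.
\end{equation}
\end{defi}

The second condition says that $c$ minimizes the total travel time of the fleet given $s$, since this cost is convex with gradient $m$. Conditions \eqref{eq} form a variational inequality with a continuous operator on a compact convex set, so an equilibrium exists \cite[Corollary~2.2.5]{fp}.

The \textit{total delay} is $T:=d\cdot F$. Let $T^{\opt}$ be its minimum over $F\in\mathcal{F}$, attained at $F^{\opt}$. At an equilibrium, \eqref{eq} gives
\begin{equation}\label{Tid}
T=(1-\alpha)\theta+\alpha\mu-\sum_{l\in\mathcal{L}}d_l'\,c_l^2 .
\end{equation}
Moreover, $d_l\le m_l\le5d_l$ by \eqref{growth}, and $F\in\mathcal{F}$. Hence
\begin{equation}\label{thetamu}
\theta\le\mu\le5\theta,\qquad\theta\le T.
\end{equation}

\section{Weighted monotonicity and sensitivity of the loads}\label{s3}

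For two loads $f$ and $\bar f$, we write $\Delta s=\bar s-s$, and similarly $\Delta c$, $\Delta F$, $\Delta d$ and $\Delta m$. We also set
\begin{equation*}
N_l:=\sqrt{\Delta s_l^2+\Delta c_l^2},\qquad
a_l:=\int_0^1d_l'(F_l+\tau\Delta F_l)\,d\tau .
\end{equation*}

\begin{lem}\label{l1}
Let Assumption~\ref{a1} hold. On every link, $a_l>0$ and
\begin{gather}
3\Delta d_l\Delta s_l+\Delta m_l\Delta c_l\ \ge\ \tfrac14\,a_lN_l^2,\label{mono}\\
\max\{3|\Delta d_l|,\,|\Delta m_l|\}\ \le\ 7\,a_lN_l.\label{lip}
\end{gather}
\end{lem}

\begin{proof}
Move along the segment from $f$ to $\bar f$, and let $\kappa=c_ld_l''/d_l'\in[0,3]$ at the current point. The derivatives of $d_l$ and $m_l$ along the segment are
\begin{equation*}
d_l'\,(\Delta s_l+\Delta c_l),\qquad d_l'\,\bigl((1+\kappa)\Delta s_l+(2+\kappa)\Delta c_l\bigr).
\end{equation*}
Their absolute values are at most $\sqrt2\,d_l'N_l$ and $\sqrt{41}\,d_l'N_l$, which gives \eqref{lip}. The left side of \eqref{mono} is the integral of $d_l'$ times
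\begin{equation*}
3\Delta s_l^2+(4+\kappa)\Delta s_l\Delta c_l+(2+\kappa)\Delta c_l^2 .
\end{equation*}
This quadratic form has determinant $3-(\kappa-2)^2/4\ge2$ and trace $5+\kappa\le8$. Its least eigenvalue is thus at least $1/4$.
\end{proof}

The usual argument based on strong monotonicity yields a Lipschitz constant that depends on the ratios between the slopes of different links. The next result removes this dependence.

\begin{prop}\label{p1}
Let Assumption~\ref{a1} hold, and let $f$ and $\bar f$ be equilibria at shares $\alpha\le\beta$. Then
\begin{equation*}
|\Delta s_l|+|\Delta c_l|\le2^{11L}(\beta-\alpha),\qquad\forall l\in\mathcal{L}.
\end{equation*}
In particular, the equilibrium is unique at each share.
\end{prop}

\begin{proof}
Let $\delta=\beta-\alpha$. Reverse the links on which $\Delta s$ is negative and apply flow decomposition \cite[Theorem~3.5]{amo}. This writes $\Delta s$ as a positive combination of signed simple paths, of total weight $\delta$, and of at most $L$ signed simple cycles. Each term has the sign of $\Delta s_l$ on every link $l$ that it uses.

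Let $\chi\in\{0,\pm1\}^L$ be one of these cycles. We claim that $\chi\cdot\Delta d\le0$. Let $\pi$ be the distance from $o$ for the lengths $d$. The reduced length $d_l+\pi(\mathrm{tail}\,l)-\pi(\mathrm{head}\,l)$ is non-negative, and it vanishes when $s_l>0$. If $\chi_l=-1$, then $s_l>0$. Since $\pi$ cancels around the cycle, $\chi\cdot d\ge0$. If $\chi_l=1$, then $\bar s_l>0$, so the same argument for $\bar f$ gives $\chi\cdot\bar d\le0$. The claim follows. We decompose $\Delta c$ in the same way, and each of its cycles satisfies $\chi\cdot\Delta m\le0$.

List the cycles of both classes together, by increasing weight $0<\lambda_1\le\dots\le\lambda_J$, where $J\le2L$. Let $\Lambda_0=2\delta$ and $\Lambda_i=\Lambda_{i-1}+\lambda_i$. Fix $i\ge1$. Let $\Delta^is$ and $\Delta^ic$ be the parts of $\Delta s$ and $\Delta c$ carried by the cycles of index at least $i$, and let $\mathcal{L}_i$ be the set of links on these cycles. Then
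\begin{equation*}
\sum_{l\in\mathcal{L}_i}\bigl(3\Delta d_l\,\Delta^is_l+\Delta m_l\,\Delta^ic_l\bigr)\le0 .
\end{equation*}
On every link, $|\Delta s_l-\Delta^is_l|+|\Delta c_l-\Delta^ic_l|\le\Lambda_{i-1}$. Lemma~\ref{l1} therefore gives
\begin{equation*}
\frac14\sum_{l\in\mathcal{L}_i}a_lN_l^2\le7\Lambda_{i-1}\sum_{l\in\mathcal{L}_i}a_lN_l .
\end{equation*}
There is no cancellation within either decomposition, so $N_l\ge\lambda_i$ on $\mathcal{L}_i$. It follows that $\lambda_i\le28\Lambda_{i-1}$, that is, $\Lambda_i\le29\Lambda_{i-1}$. Hence $|\Delta s_l|+|\Delta c_l|\le\Lambda_J\le2\delta\cdot29^{2L}\le2^{11L}\delta$.
\end{proof}

\section{Price of Anarchy}\label{s4}

Let $T(\alpha)$ be the total delay at the equilibrium with share $\alpha$, and let $\poa(\alpha):=T(\alpha)/T^{\opt}$. Throughout this section,
\begin{equation*}
\eps:=1-\alpha,\qquad\delta:=\beta-\alpha .
\end{equation*}
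We first prove the upper bounds. We then build one family of networks, which yields both the exponent $2/3$ and the exponential growth in $L$.

\subsection{Uniform H\"older continuity}

We begin with two estimates on the value of the PoA. The first is crude. Much better constants are known for atomic splittable games (see, e.g., \cite{ccs}), but we do not need them.

\begin{lem}\label{l2}
Let Assumption~\ref{a1} hold. For every $\alpha\in[0,1]$,
\begin{equation*}
\poa(\alpha)\le10^5,\qquad\poa(\alpha)-1\le8\eps\,\poa(\alpha).
\end{equation*}
\end{lem}

\begin{proof}
By \eqref{Tid} and \eqref{thetamu}, $T\le5\theta\le5\,d\cdot F^{\opt}$. If $F_l\ge10F_l^{\opt}$, then $F_l^{\opt}d_l\le F_ld_l/10$. Otherwise, $d_l\le10^4d_l(F_l^{\opt})$ by \eqref{growth}. Hence $T\le T/2+5\cdot10^4\,T^{\opt}$, which is the first bound.

The total delay is convex in $F$, with partial derivatives $d_l+F_ld_l'\ge m_l$. Therefore
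\begin{align*}
T-T^{\opt}&\le\sum_l(d_l+F_ld_l')F_l-m\cdot F^{\opt}\\
&\le\eps\theta+\alpha\mu+\sum_ld_l'(F_l^2-c_l^2)-\mu\\
&\le2\sum_ls_lF_ld_l'\ \le\ 8\,d\cdot s\ =\ 8\eps\theta\ \le\ 8\eps T .
\end{align*}
\end{proof}

By Proposition~\ref{p1}, the loads and $T$ are Lipschitz in the share, hence differentiable almost everywhere. A dot denotes the derivative with respect to the share.

\begin{prop}\label{p2}
Let Assumption~\ref{a1} hold. For almost every $\alpha\in(0,1)$,
\begin{equation*}
|\dot T(\alpha)|\le\min\Bigl\{\frac{400}{\sqrt{1-\alpha}},\ 24\cdot2^{12L}\Bigr\}\,T(\alpha).
\end{equation*}
\end{prop}

\begin{proof}
Fix $\alpha\in(0,1)$ at which the loads are differentiable. Quantities without an argument are evaluated at $\alpha$. The function $\gamma\mapsto d\cdot s(\gamma)-(1-\gamma)\theta$ is non-negative and vanishes at $\alpha$, so $d\cdot\dot s=-\theta$. Similarly, $m\cdot\dot c=\mu$. Since $d_l+F_ld_l'=m_l+s_ld_l'$, we get
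\begin{equation}\label{Tdot}
\dot T=\mu-\theta+\sum_ld_l'\,(F_l\dot s_l+s_l\dot c_l).
\end{equation}
A link with $F_l>0$ has $d_l\le\mu$. Thus $F_ld_l'\le20T$ on every link, by \eqref{growth} and \eqref{thetamu}, and
\begin{equation}\label{Tdot2}
|\dot T|\le4T+20T\sum_l(|\dot s_l|+|\dot c_l|).
\end{equation}
With Proposition~\ref{p1}, this proves the second bound.

For the first bound, let $\langle x,y\rangle:=\sum_ld_l'x_ly_l$, with norm $\|\cdot\|$. From \eqref{growth},
\begin{equation}\label{norms}
\|F\|^2\le4T,\qquad\|s\|^2\le4\,d\cdot s\le4\eps T .
\end{equation}
We also have $\alpha\mu=m\cdot c\ge\alpha\theta+\|c\|^2$ and $\eps\mu\le m\cdot s=\eps\theta+\langle c,s\rangle$. Hence $\eps\|c\|^2\le\alpha\langle c,s\rangle$. Adding $\alpha\|c\|^2$ to both sides gives $\|c\|^2\le\alpha\langle c,F\rangle$, so
\begin{equation}\label{normc}
\|c\|\le\alpha\|F\|\le2\alpha\sqrt T .
\end{equation}

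Now let $\bar f$ be the equilibrium at a share $\beta>\alpha$. The vector $\Delta s+(\delta/\eps)s$ equals $\bar s-\frac{1-\beta}{1-\alpha}s$. By \eqref{eq}, its product with $d$ is non-negative and its product with $\bar d$ is non-positive. The same holds for $\Delta c-(\delta/\alpha)c=\bar c-\frac\beta\alpha c$, with $m$ and $\bar m$. Therefore
\begin{equation*}
3\Delta d\cdot\Delta s+\Delta m\cdot\Delta c\le-\frac{3\delta}{\eps}\Delta d\cdot s+\frac\delta\alpha\Delta m\cdot c ,
\end{equation*}
and Lemma~\ref{l1} gives
\begin{equation*}
\sum_la_lN_l^2\le28\,\delta\sum_la_lN_l\Bigl(\frac{s_l}{\eps}+\frac{c_l}{\alpha}\Bigr).
\end{equation*}
Divide by $\delta^2$ and let $\beta\downarrow\alpha$, so that $a_l\to d_l'$. The Cauchy--Schwarz inequality, \eqref{norms} and \eqref{normc} yield
\begin{equation*}
\sqrt{\|\dot s\|^2+\|\dot c\|^2}\le28\Bigl(\frac{\|s\|}{\eps}+\frac{\|c\|}{\alpha}\Bigr)\le112\sqrt{T/\eps}.
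\end{equation*}
By \eqref{Tdot}, $|\dot T|\le4T+\|F\|(\|\dot s\|+\|\dot c\|)\le400\,T/\sqrt\eps$.
\end{proof}

\begin{thm}[Uniform continuity]\label{t1}
Let Assumption~\ref{a1} hold. For all $0\le\alpha<\beta\le1$,
\begin{equation*}
|\poa(\beta)-\poa(\alpha)|\le10^8\,\psi(\alpha,\beta)\le10^8(\beta-\alpha)^{2/3}.
\end{equation*}
Moreover, the PoA is Lipschitz with constant $10^8\cdot2^{12L}$.
\end{thm}

\begin{proof}
We have $\int_\alpha^\beta(1-\gamma)^{-1/2}d\gamma\le2\delta/\sqrt\eps$. Proposition~\ref{p2} and the first bound of Lemma~\ref{l2} then bound the difference by $10^8\delta/\sqrt\eps$ and by $10^8\,2^{12L}\delta$. By Lemma~\ref{l2}, both values of the PoA lie in $[1,1+8\cdot10^5\eps]$, which gives the other term of $\psi$. Finally, $\psi\le(\delta/\sqrt\eps)^{2/3}\eps^{1/3}=\delta^{2/3}$.
\end{proof}

\begin{rem}
Suppose that the selfish loads are non-increasing and the fleet loads are non-decreasing in the share, as on the parallel networks studied in \cite{toso}, whose paths are single links. There the sum in \eqref{Tdot2} equals $2$, so $|\dot T|\le44T$. The behavior constructed below is thus invisible in that setting.
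\end{rem}

\subsection{An amplifying network}

It is convenient to allow links of constant delay during the construction. Definition~\ref{d1} and identity \eqref{Tid} still apply, and the next lemma restores positive slopes afterwards.

\begin{lem}\label{l3}
Let $d_l(x)=a_lx+b_l$ with $a_l,b_l\ge0$ and $T^{\opt}>0$. Let $f$ be an equilibrium at share $\alpha$, with total delay $T$. Add $\zeta x$ to every delay. As $\zeta\downarrow0$, the PoA of the new network at share $\alpha$ tends to $T/T^{\opt}$, and its equilibrium loads tend to those of $f$ on every link with $a_l>0$.
\end{lem}

\begin{proof}
Let $\bar f$ be the new equilibrium. Add the variational inequalities of $f$ and $\bar f$, each tested at the other point. Since all loads lie in $[0,1]$, this gives
\begin{equation*}
\sum_la_l(\Delta F_l^2+\Delta c_l^2)\le3\zeta L .
\end{equation*}
So the loads converge on the links with $a_l>0$. Hence all delays and marginal delays converge, and so do $\theta$ and $\mu$. The total delay converges by \eqref{Tid}. The optimal total delay changes by at most $\zeta L$.
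\end{proof}

The network has $n$ stages. In each stage, selfish users cross $k$ links in series, and the fleet uses the same links in parallel. A change of the selfish flow thus displaces a fleet flow larger by a factor proportional to $k$. This fleet flow merges on one link, where it displaces selfish users to or from the next stage. The last stage moves selfish users on or off a link that is heavily used by the fleet, where they have a first-order effect on the total delay. An outer Braess network keeps each class on its intended paths.

\begin{prop}\label{p3}
Let $n\ge1$ and $K\ge2$ be integers, and let $0<\alpha<\beta<1$ satisfy
\begin{equation}\label{h1}
40K^n\delta\le\min\{\alpha,\eps\}.
\end{equation}
There is an acyclic network with $(28K+6)n+10$ links and affine delays satisfying Assumption~\ref{a1} such that:
\begin{enumerate}
\item some link has $|F_l(\beta)-F_l(\alpha)|\ge\dfrac{K^n\delta}{5(n+1)}$;
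\item if, in addition,
\begin{equation}\label{h2}
16(35K^2)^n\eps\le1,\qquad K^n\ge40(n+1),
\end{equation}
then
\begin{equation*}
(-1)^{n-1}\bigl(\poa(\beta)-\poa(\alpha)\bigr)\ge\frac{K^n\delta}{120(n+1)} .
\end{equation*}
\end{enumerate}
\end{prop}

\begin{proof}
By Lemma~\ref{l3}, it suffices to obtain strict inequalities in a network that may have constant delays. We exhibit an equilibrium for every share $\gamma\in[\alpha,\beta]$.

\smallskip\noindent\textit{Step 1: parameters.}
Let $k=7K$, $A=4/\alpha$ and
\begin{equation*}
\eta=\frac{\delta}{n+1},\qquad\rho=\min\Bigl\{1,\ \frac1{16(35K^2)^n\eps}\Bigr\}.
\end{equation*}
Define $w_0=0$ and $w_j=K(1-w_{j-1})$. Then
\begin{equation*}
w_j=\frac{K\,(1-(-K)^j)}{K+1}.
\end{equation*}
For $j\ge1$, the sign of $w_j$ is $(-1)^{j-1}$ and $K^j/2\le|w_j|\le K^j$. Since $w_n-1=-w_{n+1}/K$, we also have
\begin{equation}\label{gain}
K^n/2\le(-1)^{n-1}(w_n-1)\le K^n .
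\end{equation}
Define $r_1,\dots,r_n$ and $V$ by
\begin{equation}\label{rj}
r_jw_j=\rho\,(-5k)^{n-j}(w_n-1),\qquad V=5k\,r_1w_1 .
\end{equation}
These numbers are positive, and $70\rho\le V\le\rho(35K^2)^n$. Thus
\begin{equation}\label{small}
r_j|w_j|\le\frac V{5k}\le\frac V{70},\quad V\eps\le\frac1{16},\quad\rho\eps\le\frac1{1120}.
\end{equation}

\smallskip\noindent\textit{Step 2: the network.}
The \textit{frame} has nodes $o,u,v,t$ and five links:
\begin{center}
\begin{tabular}{c|c|c}
$(o,u)$, $(v,t)$ & $(u,t)$, $(o,v)$ & $(o,t)$\\ \hline
$Ax$ & $A-2$ & $2A-3$
\end{tabular}
\end{center}
Put $u_0=u$ and add nodes $u_1,\dots,u_n$. Add the following links, for $1\le j\le n$ and $1\le i\le k$:
\begin{center}
\begin{tabular}{c|c|c|c}
$h_j=(u,u_j)$ & $e_{j,i}$ & $g_j$ & $e_*$\\ \hline
$(V+r_jw_j)x$ & $kr_jx$ & $r_jx$ & $2\rho x$
\end{tabular}
\end{center}
Each of the links $e_{j,i}$, $g_j$ and $e_*$ has two new end nodes of its own. We join them into the following chains, where each arrow is a new link:
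\begin{itemize}
\item \textit{row} $j$, for $j\le n$: $u_{j-1}\to e_{j,1}\to\dots\to e_{j,k}\to v$;
\item \textit{row} $n+1$: $u_n\to e_*\to v$;
\item \textit{bypass} $j$, for $j\le n$: $u_j\to g_j\to v$.
\end{itemize}
The arrows into $v$ receive constant delays in Step~4. The other arrows have zero delay. At this point there are exactly $2n+1$ paths from $u$ to $v$, which we call \textit{routes}: row $1$, and each $h_j$ followed by bypass $j$ or by row $j+1$.

Finally, add
\begin{itemize}
\item an \textit{entry} of delay $A-2$ from $o$ to the tail of each $e_{j,i}$ and of $e_*$;
\item a \textit{cross link} of delay $1/2$ from the head of each $e_{j,i}$ to the tail of $g_j$;
\item an \textit{exit} from the head of each $g_j$ and of $e_*$ to $t$, with a constant delay fixed in Step~5.
\end{itemize}
For $j\le n$, \textit{lane} $j$ consists of the $k$ paths formed by an entry, $e_{j,i}$, a cross link, $g_j$ and an exit. Lane $n+1$ is the path formed by an entry, $e_*$ and an exit.

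There are $(4k+6)n+10$ links. The graph is acyclic: order the nodes as $o$, $u$, the $u_j$, the rows, the bypasses, $v$, $t$.

\smallskip\noindent\textit{Step 3: the flows.}
Write $\gamma=\alpha+(n+1)\xi$, with $\xi\in[0,\eta]$. For $1\le j\le n$, set
\begin{equation*}
z_j=|w_j|\eta-w_j\xi,\quad x_j=\frac{z_j}K,\quad y_j=2|w_j|\eta+2w_j\xi ,
\end{equation*}
and let
\begin{equation*}
x_{n+1}=1-\gamma-\sum_{j\le n}(x_j+z_j),\quad y_{n+1}=\frac\alpha8-\frac{w_n-1}2\,\xi .
\end{equation*}
The selfish users take $(o,u)$, a route and $(v,t)$. They put flow $x_j$ on row $j$ and flow $z_j$ on bypass $j$. The fleet spreads $y_j$ evenly over lane $j$. It sends $q=(\gamma-\alpha/4)/2$ on each of the paths $(o,u,t)$ and $(o,v,t)$, and the remainder $\alpha/4-\sum_{j\le n+1}y_j$ on the link $(o,t)$.

These flows are non-negative. Indeed, for $j\le n$,
\begin{equation}\label{ranges}
0\le z_j\le2|w_j|\eta,\qquad0\le y_j\le4|w_j|\eta .
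\end{equation}
Let $\nu=\min\{\alpha,\eps\}$. By \eqref{h1}, $\sum_{j\le n}|w_j|\eta\le2K^n\eta\le\nu/40$ and $\delta\le\eps/80$. Hence
\begin{equation}\label{ranges2}
0\le x_{n+1}\le\eps,\quad\sum_{j\le n}y_j\le\frac\nu{10},\quad\frac\alpha9\le y_{n+1}\le\frac\alpha7 ,
\end{equation}
and $1/10+1/7<1/4$.

In the next two steps, \textit{rate} means derivative with respect to $\xi$. For $j\le n$, the rate of $x_j$ is $-w_j/K=w_{j-1}-1$. By telescoping, the rate of $x_{n+1}$ is $w_n-1$. So the load $z_j+x_{j+1}$ of each $h_j$ has rate $-1$.

\smallskip\noindent\textit{Step 4: all routes have the same delay.}
For $j\le n$, the link $e_{j,i}$ has load $x_j+y_j/k$ and delay $r_j(7z_j+y_j)$. Leaving out the arrows into $v$, the delays and their rates are:
\begin{center}
\begin{tabular}{l|l|l}
 & delay & rate\\ \hline
row $j\le n$ & $kr_j(7z_j+y_j)$ & $-5kr_jw_j$\\
row $n+1$ & $2\rho(x_{n+1}+y_{n+1})$ & $\rho(w_n-1)$\\
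bypass $j$ & $r_j(z_j+y_j)$ & $r_jw_j$\\
$h_j$ & $(V+r_jw_j)(z_j+x_{j+1})$ & $-V-r_jw_j$
\end{tabular}
\end{center}
By \eqref{rj}, row $j+1$ and bypass $j$ have the same rate, and every route has rate $-V$. The delays of the routes therefore differ by constants. Each route has its own arrow into $v$. We give that arrow the constant delay that makes the route as long as the longest one.

Let $\theta_0$ be the resulting common delay. We use \eqref{small}--\eqref{ranges2} and $\eta\le\eps$. The delay of $h_j$ is at most $2V\eps\le1/8$. The table entries for bypass $j$ and for row $j\le n$ are at most $18kr_j|w_j|\eta\le4V\eps\le1/4$. The entry for row $n+1$ is at most $2\rho\eps+2/7\le1/3$. Hence $\theta_0\le1/2$.

\smallskip\noindent\textit{Step 5: all lanes have the same marginal delay.}
Between its entry and its exit, a path of lane $j\le n$ has marginal delay
\begin{align*}
M_j&=r_j(7z_j+2y_j)+\tfrac12+r_j(z_j+2y_j)\\
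&=\tfrac12+16\,r_j|w_j|\eta .
\end{align*}
For lane $n+1$, this quantity is $M_{n+1}=2\rho(x_{n+1}+2y_{n+1})$. All the $M_j$ have rate zero, and they are at most $1$ by \eqref{small} and \eqref{ranges2}. We give the exit of lane $j$ the delay $A-1-M_j\ge A-2$. Every path of every lane then has marginal delay $2A-3$.

\smallskip\noindent\textit{Step 6: no class has a better path.}
The links $(o,u)$ and $(v,t)$ have marginal delay $A(1-\gamma+2q)=A-1$. Since $Aq\ge3/2$, their delay is
\begin{equation*}
d_0=A-1-Aq\le A-\tfrac52 .
\end{equation*}
Call $(u,t)$, $(o,v)$, the entries and the exits \textit{long}. A long link has delay at least $A-2\ge d_0+1/2$. Every path other than the link $(o,t)$ has distinct first and last links. The first is $(o,u)$ or long, and the last is $(v,t)$ or long.

The selfish users have delay $2d_0+\theta_0\le2d_0+1/2$. Any other path contains a long link or a cross link, or is the link $(o,t)$. In each case its delay is at least $2d_0+1/2$.

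The paths of the fleet have marginal delay $2A-3$. A path through $(o,u)$ or $(v,t)$ has marginal delay at least $(A-1)+(A-2)$. Any remaining path, other than $(o,t)$, starts with an entry and ends with an exit. If it enters at $e_*$, it is lane $n+1$. If it enters in row $j\le n$, it must use some $e_{j,i}$, a cross link, $g_j$ and the exit of lane $j$. Its marginal delay is then at least $2A-3$.

The flows of Step~3 thus form an equilibrium, with $\theta=2d_0+\theta_0$ and $\mu=2A-3$.

\smallskip\noindent\textit{Step 7: the two estimates.}
The aggregate load of $e_*$ has rate $(w_n-1)/2$. By \eqref{gain}, it changes by at least $K^n\eta/4$ between the shares $\alpha$ and $\beta$. Since $e_*$ has positive slope, this proves 1).

For 2), identity \eqref{Tid} reads
\begin{align*}
T={}&(1-\gamma)(2d_0+\theta_0)+\gamma(2A-3)-2Aq^2\\
&-2\sum_{j\le n}r_jy_j^2-2\rho\,y_{n+1}^2 .
\end{align*}
Differentiating with respect to $\gamma$ gives
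\begin{equation}\label{slope}
\begin{aligned}
\dot T={}&\frac{2\rho\,y_{n+1}(w_n-1)}{n+1}-1-\theta_0-A(1-\gamma)\\
&-\frac1{n+1}\Bigl((1-\gamma)V+8\sum_{j\le n}r_jw_jy_j\Bigr).
\end{aligned}
\end{equation}
Under \eqref{h2}, we have $\rho=1$, $\eps\le1/2240$ and $A<4.01$. By \eqref{small} and \eqref{ranges2}, the terms after the first have total absolute value less than $2$. By \eqref{gain} and \eqref{ranges2}, the first term has sign $(-1)^{n-1}$ and absolute value at least $K^n/(10(n+1))$. Since $K^n\ge40(n+1)$,
\begin{equation*}
(-1)^{n-1}\dot T\ge\frac{K^n}{20(n+1)}\quad\text{on }[\alpha,\beta].
\end{equation*}
Sending all the demand on $(o,t)$ shows that $T^{\opt}\le2A-3<6$. Also $T^{\opt}>0$, because every link leaving $o$ has positive delay when it is used. Integrating over $[\alpha,\beta]$ proves 2).
\end{proof}

\subsection{Tightness of the upper bounds}

One or two wide stages suffice to match Theorem~\ref{t1}.

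\begin{thm}[Sharp modulus of continuity]\label{t2}
For all $0\le\alpha<\beta\le1$, there is an acyclic network with affine delays satisfying Assumption~\ref{a1} such that
\begin{equation*}
\poa(\alpha)-\poa(\beta)\ge10^{-5}\,\psi(\alpha,\beta).
\end{equation*}
If $\psi(\alpha,\beta)\ge2\cdot10^4(\beta-\alpha)$, there is also such a network with
\begin{equation*}
\poa(\beta)-\poa(\alpha)\ge10^{-5}\,\psi(\alpha,\beta).
\end{equation*}
\end{thm}

\begin{proof}
Let $R=\psi/\delta=\min\{\eps^{-1/2},\eps/\delta\}$.

Suppose first that $R\ge2\cdot10^4$, so that $\delta<\eps<\alpha$. For $n\in\{1,2\}$, take $K=\lfloor(R/140)^{1/n}\rfloor$. Then $K\ge11$ and
\begin{equation*}
\max\{120,\,R/200\}\le K^n\le R/140 .
\end{equation*}
Condition \eqref{h1} follows from $R\le\eps/\delta$. Condition \eqref{h2} follows from $R^2\eps\le1$, $16\cdot35^2=140^2$ and $K^n\ge120$. By Proposition~\ref{p3}, the PoA changes by at least $R\delta/(200\cdot360)\ge10^{-5}\psi$. It increases for $n=1$ and decreases for $n=2$.

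Now let $R<2\cdot10^4$. Take the Braess network with delay $x$ on $(o,u)$ and $(v,t)$, delay $b=(1+\eps)/2$ on $(u,t)$ and $(o,v)$, and delay $0$ on $(u,v)$. For a selfish demand $\sigma\le\eps$, send the selfish users on $(o,u,v,t)$ and split the fleet evenly between the other two paths. The links $(o,u)$ and $(v,t)$ have delay $(1+\sigma)/2\le b$ and marginal delay $1\ge b$, so this is an equilibrium. Its total delay is
\begin{equation*}
(1+\sigma)^2/2+b(1-\sigma).
\end{equation*}
Hence $T(\alpha)-T(\beta)=\delta(2-\beta)/2\ge\delta/2$. Taking $\sigma=0$ shows that $T^{\opt}\le3/2$. After applying Lemma~\ref{l3}, the PoA decreases by at least $\delta/4\ge10^{-5}\psi$.
\end{proof}

\begin{rem}
For $\delta\in(0,1]$, choose $\alpha=1-\delta^{2/3}$ and $\beta=\alpha+\delta$. Then $\psi=\delta^{2/3}$ and $\psi/\delta=\delta^{-1/3}$. So the exponent $2/3$ in Theorem~\ref{t1} cannot be improved, even if one only bounds increases of the PoA, or only decreases. Choosing instead $\delta\le\eps^{3/2}$ shows that the slope $(1-\alpha)^{-1/2}$ has the right order at every $\alpha<1$.
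\end{rem}

Many narrow stages give the dependence on the size of the network.

\begin{thm}[Exponential Lipschitz constants]\label{t3}
Over the networks with at most $L$ links that satisfy Assumption~\ref{a1}, the suprema of the Lipschitz constants of $\alpha\mapsto F_l(\alpha)$ and of $\alpha\mapsto\poa(\alpha)$ are both $2^{\Theta(L)}$ as $L\to\infty$. The lower bounds hold for acyclic networks with affine delays. For the loads, the lower bound holds at any prescribed share $\alpha\in(0,1)$.
\end{thm}

\begin{proof}
The upper bounds are in Proposition~\ref{p1} and Theorem~\ref{t1}. For the lower bounds, apply Proposition~\ref{p3} with $K=2$, $n=\lfloor(L-10)/62\rfloor\ge9$ and any $\delta>0$ that satisfies \eqref{h1}. For each $\alpha\in(0,1)$, part 1) gives a load with difference quotient at least $2^n/(5(n+1))$ in absolute value. For $\eps=140^{-n}/16$, condition \eqref{h2} holds, and part 2) gives the lower bound $2^n/(120(n+1))$ for the PoA.
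\end{proof}

\section{Examples}\label{s5}

We evaluate the equilibria built in Proposition~\ref{p3}, before the perturbation of Lemma~\ref{l3}. Fix $n$ and $K$ and let $\alpha\to1$. Then $\rho=1$ eventually, $y_{n+1}\to1/8$ and $\theta_0\to1/4$. Formula \eqref{slope} gives
\begin{equation}\label{limit}
\dot T\ \longrightarrow\ \frac{w_n-1}{4(n+1)}-\frac54 .
\end{equation}
The constant $5/4$ is the direct gain from moving one vehicle off the selfish paths and into the fleet. The first term is the indirect effect. For each vehicle recruited, the selfish flow on $e_*$ changes by $(w_n-1)/(n+1)$, and each unit of it costs the fleet $1/4$.

\subsubsection*{Example 1}
With one stage, $w_1=K$ and \eqref{limit} equals $(K-11)/8$. The total delay thus increases with the fleet share as soon as $K\ge12$. This case also explains the exponent. To force a change of the selfish demand through row $1$, the link $h_1$ is given a slope of order $K^2$. Its delay stays bounded when $\eps$ is of order $K^{-2}$. The amplified flow, of order $K\delta$, must fit within the selfish demand $\eps$, so $\delta$ can be of order $K^{-3}$. The PoA then changes by an amount of order $K^{-2}$, that is, of order $\delta^{2/3}$.

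\subsubsection*{Example 2}
With $K=2$, the sequence $w_j$ begins
\begin{equation*}
2,\ -2,\ 6,\ -10,\ 22,\ -42,\ 86,\ -170,\ 342 .
\end{equation*}
For $n=9$, the network has $568$ links, and each vehicle that joins the fleet adds $341/20$ vehicles to the aggregate load of $e_*$. For $n=19$, it has $1188$ links and $w_{19}=349526$, so each such vehicle adds more than $8700$. These load amplifications are available at every $\alpha\in(0,1)$, on an interval of shares limited by \eqref{h1}. Without a fleet, one additional vehicle changes no load of a two-terminal network by more than one vehicle \cite{efo}.

\section{Conclusion}\label{s6}

We have determined the worst case of the continuity result of \cite{toso} for the delays of Assumption~\ref{a1}. The loads can be exponentially sensitive to the fleet share, at any share in $(0,1)$. The PoA is much more stable. Its slope is bounded independently of the network, except near full coordination, where the worst slope has order $(1-\alpha)^{-1/2}$. The resulting uniform H\"older exponent is exactly $2/3$.

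Several questions remain. Our bounds are tight in order only. The constants in Theorems~\ref{t1} and~\ref{t2} are far apart, as are the bases of the exponentials in Theorem~\ref{t3}, and their exact values for affine delays are open. It would also be useful to know which families of graphs admit a Lipschitz constant independent of their size. Finally, we have not treated non-convex delays or several competing fleets, for which the uniform exponent may be different.

\end{document}
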